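# Minimax Nominal Copulas: Centers of the Set of Copulas in Quadratic Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

When the marginals of a random vector are known but no joint data exist, distributionally robust optimization hedges against a Wasserstein ball of copulas around independence. We ask which nominal copula minimizes the distance to the farthest copula, for the 2-Wasserstein distance with Euclidean ground metric on $[0,1]^K$. Independence is not a minimizer in any dimension $K\ge2$. For $K=2,3$, the spherical copula of Archimedes is a minimizer, and the minimax squared radius is $(K-\sqrt K)/6$. It is also the only copula that is a minimizer for every weighting of the coordinates. For $K\ge4$ the squared radius exceeds $(K-\sqrt K)/6$. As $K\to\infty$, we determine it up to an error $O(K^{-3/2}\log K)$ and show that every minimizer concentrates near a sphere. The proofs combine a formula for random chords with a coupling that adds coordinates in random order.

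*Key words:* distributionally robust optimization; Wasserstein distance; copula; Chebyshev center; convex order

## 1. Introduction

A decision maker often knows the distribution of each uncertain quantity without ever having observed the quantities together. Gao and Kleywegt (2017) treat this situation by solving

$$\min_{x}\ \sup_{C\in\mathfrak C}\Big\{\mathbb E_\mu[\Psi(x,\xi)]:\ \mu\text{ has the known marginals and copula }C,\ \ W_p(C,C^0)\le\rho\Big\},\tag{1}$$

where $\mathfrak C$ is the set of copulas on $[0,1]^K$ and $C^0$ is a nominal copula. They take $C^0$ to be the empirical copula when joint data are available, and the independence copula $\Pi$ otherwise.

Problem (1) protects against the true copula when that copula lies in the ball. Without joint data, the true copula could be any member of $\mathfrak C$. Take $p=2$ and the Euclidean ground metric. The largest possible misspecification of $C^0$, and its minimax value, are

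$$r(C^0):=\max_{C\in\mathfrak C}W_2(C,C^0),\qquad \rho_K:=\min_{C^0\in\mathfrak C}r(C^0).$$

Both extrema are attained because $(\mathfrak C,W_2)$ is compact. We call a minimizer a *center*. Thus $\rho_K$ is the smallest radius at which some ball in (1) contains every copula. This paper studies the following question.

*When nothing is known about the dependence, which copula should be placed at the center of the ball?*

### 1.1. Distance from Independence

Earlier work fixes the reference measure. Eckstein et al. (2020) compute worst-case risks over balls with prescribed marginals, and Mordant and Segers (2022) use Wasserstein distances to measure dependence. Catalano and Lavenant (2025) conjectured that the comonotonic and counter-monotonic copulas are farthest from $\Pi$ when $K=2$. Ansari (2026) proved this, obtaining $r(\Pi)^2=1/10$. Schrott (2026) found the farthest couplings from the standard Gaussian distribution in every dimension. We know of no earlier work that optimizes over the reference copula.

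### 1.2. Spherical Copulas

By Archimedes' theorem, the projection of a uniform point of the unit sphere $\mathbb S^2$ on any axis is uniform on $[-1,1]$. For $K\le3$, its first $K$ coordinates therefore define a copula after rescaling. We call it the *spherical copula* $\mathcal S_K$. Perlman and Wellner (2011) study these copulas and show that no spherically symmetric copula exists for $K\ge4$.

**Example 1.** On $[-1,1]^2$, the copula $\mathcal S_2$ has density $(2\pi)^{-1}(1-|y|^2)^{-1/2}$ on the unit disk. Its coordinates are uncorrelated, and their sum and difference are both uniform. We will show that $r(\mathcal S_2)^2=(2-\sqrt2)/6\approx0.0976$, which is less than $1/10$ and cannot be improved.

### 1.3. Our Contributions

1. For $K=2,3$ we show that $\mathcal S_K$ is a center and that $\rho_K^2=(K-\sqrt K)/6$. It is the only copula that is a center for all weighted Euclidean metrics. The formula for $\rho_K$ fails for every $K\ge4$ (Theorem 1).
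2. We show that $\Pi$ is not a center for any $K\ge2$, by constructing a better copula (Theorem 2).
3. We obtain a three-term expansion of $\rho_K^2$ as $K\to\infty$, and show that every center concentrates near a sphere (Theorem 3).

Section 4 gives two consequences. One is a sharp bound for worst-case convex costs with at most three uniform marginals. The other is that independence becomes a center if distances are measured between normal scores.

## 2. Copulas and Maximal Covariance

We identify a copula with a law on $[-1,1]^K$ through $u\mapsto2u-\mathbf 1$, and write $X\sim C$ for a vector with this law. Wasserstein distances are still computed on $[0,1]^K$. The variables $V,V_1,V_2,\dots$ are independent and uniform on $[-1,1]$. A prime on a random variable denotes an independent copy.

### 2.1. Maximal Covariance

Let $m(X,Y)$ be the maximum of $\mathbb E\langle X,Y\rangle$ over all couplings of the laws of $X$ and $Y$. It is $W_2$-continuous in both laws. It is also concave in each law, since couplings can be mixed.

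For weights $w\in(0,\infty)^K$, consider the ground metric $(\sum_kw_k(u_k-v_k)^2)^{1/2}$, and let $W_{2,w}$ and $r_w$ be the associated distance and radius. For $X\sim C$ and $Y\sim C^0$, expanding the square gives

$$W_{2,w}^2(C,C^0)=\tfrac16\|w\|_1-\tfrac12\,m\big((w_kX_k)_k,Y\big).\tag{2}$$

The Euclidean case is $w=\mathbf 1$. In that case

$$r(C^0)^2=\tfrac K6-\tfrac12\underline m(Y),\qquad \underline m(Y):=\min_{C\in\mathfrak C,\ X\sim C}m(X,Y).\tag{3}$$

In one dimension the comonotonic coupling is optimal. For a bounded centered variable $S$, define the concave function $G_S(p):=\int_{1-p}^1F_S^{-1}(u)\,du$. A variable $\eta\in[-1,1]$ equals $-1+\int_{-1}^1\mathbf 1\{\eta>t\}\,dt$, so

$$m(\eta,S)=\int_{-1}^1G_S\big(\mathbb P(\eta>t)\big)\,dt.\tag{4}$$

We also use half of Gini's mean difference,

$$g(\eta):=\tfrac12\mathbb E|\eta-\eta'|=\int F_\eta(1-F_\eta)\,dt=m(\eta,V).$$

In particular, $g(V)=1/3$.

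### 2.2. A Lower Bound on the Radius

For $\varepsilon\in\{-1,1\}^K$, the law of $\varepsilon V$ is a copula, and

$$m\big((w_k\varepsilon_kV)_k,Y\big)=g\Big(\sum_kw_k\varepsilon_kY_k\Big).\tag{5}$$

**Proposition 1.** *Every copula $C^0$ satisfies $r_w(C^0)^2\ge(\|w\|_1-\|w\|_2)/6$. If equality holds and $Y\sim C^0$, then $\sum_kw_k\varepsilon_kY_k$ has the law of $\|w\|_2V$ for every $\varepsilon$. If moreover $w=\mathbf 1$, then*

$$\operatorname{Var}|Y|^2=\frac{2K(3-K)}{45}.\tag{6}$$

*Proof of Proposition 1.* Put $S_\varepsilon=\sum_kw_k\varepsilon_kY_k$. The average of $\mathbb ES_\varepsilon^2$ over $\varepsilon$ is $\|w\|_2^2/3$. By the Cauchy–Schwarz inequality, $g(S_\varepsilon)\le(\mathbb ES_\varepsilon^2/3)^{1/2}$, with equality only if $S_\varepsilon$ has the law of a multiple of $V$. Hence $\min_\varepsilon g(S_\varepsilon)\le\|w\|_2/3$, and (2) and (5) give the bound.

Equality forces $g(S_\varepsilon)\ge\|w\|_2/3$ for every $\varepsilon$. All the second moments then equal their average, and equality holds in each Cauchy–Schwarz inequality.

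For $w=\mathbf 1$, averaging fourth moments over $\varepsilon$ gives $K^2/5=3\mathbb E|Y|^4-2K/5$. Subtracting $(\mathbb E|Y|^2)^2=K^2/9$ from $\mathbb E|Y|^4$ yields (6). □

## 3. Centers of the Set of Copulas

**Theorem 1 (Exact centers).**

*(i) Let $K\in\{2,3\}$. For every $w\in(0,\infty)^K$,*

$$\min_{C^0\in\mathfrak C}r_w(C^0)^2=r_w(\mathcal S_K)^2=\frac{\|w\|_1-\|w\|_2}{6}.$$

*No other copula minimizes $r_w$ for every $w$.*

*(ii) For $K=3$, every center $Y$ satisfies $|Y|=1$ almost surely.*

*(iii) For $K\ge4$, we have $\rho_K^2>(K-\sqrt K)/6$.*

**Theorem 2 (Independence is not a center).** *For every $K\ge2$, we have $r(\Pi)>\rho_K$.*

**Theorem 3 (High dimensions).** *As $K\to\infty$,*

$$\rho_K^2=\frac K6-\frac12\sqrt{\frac K{3\pi}}-\frac{3}{80\sqrt{3\pi K}}+O\Big(\frac{\log K}{K^{3/2}}\Big),$$

$$r(\Pi)^2-\rho_K^2=\frac1{40\sqrt{3\pi K}}+O\Big(\frac{\log K}{K^{3/2}}\Big).$$

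*Uniformly over all centers $Y$, we have $\operatorname{Var}|Y|^2=O(\log K)$.*

For comparison, $\operatorname{Var}|Y|^2=4K/45$ under independence.

We first outline the proofs. An upper bound on a radius requires a good coupling of the candidate center with every copula. For the sphere, Lemma 1 constructs one from a polyhedral partition. Lemma 2 shows that the resulting bound survives the addition of a uniform coordinate, and nearly survives the addition of a two-point coordinate. Uniform coordinates give Theorem 2. Two-point coordinates keep $|Y|$ almost constant and give Theorem 3. The scalar estimates are proved in the Appendix.

**Lemma 1 (Covariance with the sphere).** *Let $K\le3$ and $Y\sim\mathcal S_K$. Every bounded random vector $X$ in $\mathbb R^K$ satisfies*

$$m(X,Y)\ge\Big(\sum_{k=1}^Kg(X_k)^2\Big)^{1/2}.$$

The proof follows the plan of Schrott (2026), who integrates by parts against a convex potential and then treats each coordinate of its gradient separately. His second step uses Gaussian isoperimetry. We use instead a classical Crofton formula (see Santaló 1976), whose short proof is included.

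*Proof of Lemma 1.* Padding $X$ with zeros reduces the claim to $K=3$. By continuity, we may assume that $X$ takes finitely many distinct values $x^i$, with probabilities $p_i>0$. Let $\mathbb B$ be the closed unit ball.

*Step 1: a coupling.* Consider the convex function

$$c\mapsto\mathbb E\max_i\big(\langle x^i,Y\rangle+c_i\big)-\sum_ip_ic_i.$$

It is invariant under adding a constant to all $c_i$, and coercive modulo such constants. It is differentiable because $Y$ charges no plane. At a minimizer, the polyhedra

$$P_i=\{y:\langle x^i,y\rangle+c_i\ge\langle x^j,y\rangle+c_j\ \text{ for all }j\}$$

satisfy $\mathbb P(Y\in P_i)=p_i$, as in Aurenhammer et al. (1998). Set $T=x^i$ on the interior of $P_i$. Then $T(Y)$ has the law of $X$.

Let $a_{ij}$ be the area of $P_i\cap P_j\cap\mathbb B$. On this face, the outward normal of $P_i$ is $(x^j-x^i)/|x^j-x^i|$. The outward normal integrates to zero over the boundary of $P_i\cap\mathbb B$, so

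$$\int_{P_i\cap\mathbb S^2}y\,dS(y)=\sum_{j\ne i}a_{ij}\frac{x^i-x^j}{|x^i-x^j|}.$$

Taking the inner product with $x^i$ and summing over $i$ gives

$$m(X,Y)\ge\mathbb E\langle T(Y),Y\rangle=\frac1{4\pi}\sum_{i<j}a_{ij}|x^i-x^j|.\tag{7}$$

*Step 2: random chords.* We claim that the chord $[Y,Y']$ meets a planar convex set $F\subset\mathbb B$ of area $a$ with probability $a/(2\pi)$.

Let $\theta$ be the direction of the chord and $z=(Y+Y')/2$ its midpoint. By Archimedes' theorem, $|z|^2=(1+\langle Y,Y'\rangle)/2$ is uniform on $[0,1]$. Rotation invariance then shows that $\theta$ is uniform and that, given $\theta$, the point $z$ is uniform on the unit disk of $\theta^\perp$.

The chord meets $F$ exactly when $z$ lies in the projection of $F$ on $\theta^\perp$. This projection has area $a|\langle\theta,\nu\rangle|$, where $\nu$ is a unit normal to $F$. Since $\mathbb E|\langle\theta,\nu\rangle|=1/2$, the claim follows.

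*Step 3: the marginals.* Almost surely the chord avoids the edges of the partition, and so passes from the cell of $Y$ to that of $Y'$ through two-dimensional faces. The triangle inequality and Step 2 give

$$g(X_k)=\tfrac12\mathbb E|T_k(Y)-T_k(Y')|\le\frac1{4\pi}\sum_{i<j}a_{ij}|x^i_k-x^j_k|.$$

Take the Euclidean norm over $k$. By Minkowski's inequality, the result is at most the right side of (7). □

*Proof of Theorem 1.* Let $K\le3$, let $X$ have uniform marginals, and let $Y\sim\mathcal S_K$. Lemma 1 gives $m((w_kX_k)_k,Y)\ge\|w\|_2/3$. By (2), $\mathcal S_K$ attains the bound of Proposition 1.

Suppose that a copula $\tilde Y$ minimizes every $r_w$. By Proposition 1, $\langle\theta,\tilde Y\rangle$ has the law of $|\theta|V$ whenever $\theta$ has no zero coordinate. The characteristic functions of $\tilde Y$ and $Y$ therefore agree on a dense set, hence everywhere. This proves (i).

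Parts (ii) and (iii) follow from (6), whose right side is zero for $K=3$ and negative for $K\ge4$. □

### 3.1. Adding Coordinates in Random Order

For a bounded centered vector $Y$ in $\mathbb R^n$, define its *defect*

$$\Delta(Y):=\sup_X\Big[\frac1n\sum_{k=1}^nm\Big(X_k,\sum_jY_j\Big)-m(X,Y)\Big].$$

The supremum is over all random vectors $X$ in $[-1,1]^n$, with arbitrary marginals. Taking $X=0$ shows that $\Delta(Y)\ge0$. If $X$ has uniform marginals, then

$$m(X,Y)\ge g\Big(\sum_jY_j\Big)-\Delta(Y).\tag{8}$$

For $n\le3$, the coordinate sum of $\mathcal S_n$ has the law of $\sqrt n\,V$. Lemma 1 and the Cauchy–Schwarz inequality therefore give $\Delta(\mathcal S_n)=0$.

For a scalar $\xi$ independent of $Y$, let $\xi\oplus Y$ be the vector in $\mathbb R^{n+1}$ obtained by inserting $\xi$ at an independent, uniformly chosen position.

**Lemma 2 (Insertion).** *Suppose that $R=\sum_jY_j$ is symmetric, has a density $f$, and satisfies $|R|\le b$.*

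*(a) If $f$ is log-concave and $\xi$ is uniform on $[-1,1]$, then $\Delta(\xi\oplus Y)\le\Delta(Y)$.*

*(b) Suppose that $f$ is positive and log-concave on $[-L,L]$, where $L>2$. If $\xi=\pm a$ with equal probabilities and $0<a\le1$, then*

$$\Delta(\xi\oplus Y)\le\Delta(Y)+8b\,\mathbb P(|R|>L-2).$$

The two-coordinate coupling behind part (a), and its Lipschitz comparison, come from Ansari (2026). The random position is what allows us to iterate.

*Proof of Lemma 2.* Put $S=\xi+R$. Choose $s_p$ with $\mathbb P(S>s_p)=p$, and set $D(p)=\mathbb E[\xi;S>s_p]$. Given $\xi$, the event $\{S>s_p\}$ is an upper tail event of $R$. Thus

$$\mathbb E\,G_R\big(\mathbb P(S>s_p\mid\xi)\big)=\mathbb E[R;S>s_p]=G_S(p)-D(p).\tag{9}$$

The Appendix shows that every measurable $\alpha:\mathbb R\to[0,1]$ with $\mathbb E\alpha(S)=p$ satisfies

$$\mathbb E\,G_R\big(\mathbb E[\alpha(S)\mid\xi]\big)\ge G_S(p)-D(p)-\delta,\tag{10}$$

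where $\delta=0$ in case (a) and $\delta=4b\,\mathbb P(|R|>L-2)$ in case (b).

Fix $X$ in $[-1,1]^{n+1}$ and a position $k$, and write $p_j(t)=\mathbb P(X_j>t)$. Couple $X$ with $S$ so that $X_k$ and $S$ are comonotonic. Draw $\xi$ from its conditional law given $S$, conditionally independently of $X$. Then

$$\mathbb E[X_k\xi]=\int_{-1}^1D(p_k(t))\,dt.$$

Given $\xi$, couple the conditional law of $(X_j)_{j\ne k}$ optimally with the law of $Y$. These couplings can be chosen measurably (Villani 2009, Corollary 5.22). The resulting $Y$ is independent of $\xi$.

For $j\ne k$, we have $\mathbb P(X_j>t\mid\xi)=\mathbb E[\alpha(S)\mid\xi]$ with $\alpha(s)=\mathbb P(X_j>t\mid S=s)$. Apply the definition of $\Delta(Y)$ conditionally on $\xi$, and then use (4) and (10). The expected inner product of $X$ with the vector that has $\xi$ in position $k$ is at least

$$\int_{-1}^1D(p_k(t))\,dt+\frac1n\sum_{j\ne k}\int_{-1}^1(G_S-D)(p_j(t))\,dt-2\delta-\Delta(Y).$$

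When we average over $k$, the terms containing $D$ cancel. Hence

$$m(X,\xi\oplus Y)\ge\frac1{n+1}\sum_jm(X_j,S)-2\delta-\Delta(Y).\qquad\square$$

**Lemma 3.** *For $K\ge2$, we have $g(\sqrt2\,V+V_3+\dots+V_K)>g(V_1+\dots+V_K)$.*

*Proof of Theorem 2.* Start from $\mathcal S_2$ and insert $K-2$ independent uniform coordinates. The result $Y$ is a copula. At each stage the coordinate sum is a sum of independent symmetric uniform variables, so it has a symmetric log-concave density. Lemma 2(a) gives $\Delta(Y)=0$. By (8), Lemma 3 and (5),

$$\underline m(Y)\ge g(\sqrt2\,V+V_3+\dots+V_K)>g(V_1+\dots+V_K)\ge\underline m(\Pi).$$

The claim follows from (3). □

### 3.2. High Dimensions

An *elementary variable* is either uniform on $[-1,1]$ or equal to $\pm a$ with equal probabilities, where $0\le a\le1$. Throughout this subsection $K$ is large and all implied constants are absolute.

**Lemma 4 (Expansion).** *Let $T$ be a sum of at most $2K$ independent elementary variables and possibly one independent centered normal variable. Suppose that its variance $\tau^2$ lies in $[K/4,2K]$, and that its characteristic function has modulus at most $K^{-2}$ outside $[-1,1]$. If $\kappa$ is its fourth cumulant, then*

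$$\mathbb E|T|=\sqrt{\frac2\pi}\Big(\tau-\frac{\kappa}{24\tau^3}\Big)+O(K^{-3/2}).$$

**Lemma 5 (Local log-concavity).** *For every sufficiently large constant $B$ and all sufficiently large $K$, the following holds. Let $R$ be a sum of at most $K$ independent elementary variables, at least $B\log K$ of which are uniform, and let $v=\operatorname{Var}R$. Then the density of $R$ is positive and log-concave on $[-v/8,v/8]$, and $\mathbb P(|R|>v/8-2)\le K^{-4}$.*

*Proof of Theorem 3.* Put $\sigma^2=K/3$ and

$$\mu_K=\frac\sigma{\sqrt\pi}\Big(1+\frac3{40K}\Big).$$

*Step 1: a bound for every copula.* For independent integrable variables $\eta$ and $\zeta$,

$$\mathbb E|\eta-\zeta|-g(\eta)-g(\zeta)=\int(F_\eta-F_\zeta)^2\,dt\ge0.$$

Let $Y$ be a copula. Let $Z$ be standard normal and $\varepsilon$ a uniform sign vector, with $Y,Z,\varepsilon$ independent. Since $g(\sigma Z)=\sigma/\sqrt\pi$, averaging (5) over the signs gives

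$$\underline m(Y)\le\mathbb E|\langle\varepsilon,Y\rangle+\sigma Z|-\frac\sigma{\sqrt\pi}.$$

Conditionally on $Y$, Lemma 4 applies with $\kappa=-2\sum_kY_k^4$ and $\tau^2=\tau_0^2+H$, where $\tau_0^2=2\sigma^2$ and $H=|Y|^2-K/3$. Since $\tau^2\in[K/3,4K/3]$, Taylor's theorem gives constants $c_1,c_2>0$ with

$$\tau\le\tau_0+\frac H{2\tau_0}-c_1K^{-3/2}H^2,\qquad \tau^{-3}\le\tau_0^{-3}+c_2K^{-5/2}|H|.$$

We have $\mathbb EH=0$, $\sum_kY_k^4\le K$ and $\mathbb E\sum_kY_k^4=K/5$. The term in $|H|$ is absorbed by half of the term in $H^2$, at a cost $O(K^{-3/2})$. Also,

$$\sqrt{\frac2\pi}\Big(\tau_0+\frac K{60\tau_0^3}\Big)-\frac\sigma{\sqrt\pi}=\mu_K.$$

Hence there are constants $c,c'>0$ such that

$$\underline m(Y)\le\mu_K+K^{-3/2}\big(c'-c\operatorname{Var}|Y|^2\big).\tag{11}$$

*Step 2: a nearly optimal copula.* Fix a large $B$, and let $n=\lceil B\log K\rceil$ and $N=K-n$. Let $\Theta$ be uniform on $(0,1)$, and put $a_i=(i-\Theta)/N$ for $1\le i\le N$. This is the stratification used in Latin hypercube sampling (McKay et al. 1979).

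Given $\Theta$, start from $n$ independent uniform coordinates and successively insert $\pm a_1,\dots,\pm a_N$, with independent signs. Call the result $Y^\Theta$. Its coordinates appear in uniformly random order, and $a_I$ is uniform on $[0,1]$ when $I$ is a uniform index. Mixing over $\Theta$ therefore gives a copula $Y^*$.

The initial $n$ coordinates have defect zero, by Lemma 2(a) applied repeatedly from $\mathcal S_1$. By Lemmas 2(b) and 5, each later insertion adds at most $8K\cdot K^{-4}$. Thus $\Delta(Y^\Theta)\le8K^{-2}$ for every $\Theta$. Let $S_\Theta$ be the coordinate sum of $Y^\Theta$. Concavity of $m$ and (8) give

$$\underline m(Y^*)\ge\mathbb E_\Theta\,g(S_\Theta)-8K^{-2},$$

where $g$ is computed with $\Theta$ fixed.

Let $v$ and $\kappa$ be the conditional variance and fourth cumulant of $S_\Theta$. Comparing sums with integrals gives

$$|v-\sigma^2|\le1,\qquad \mathbb Ev=\sigma^2,\qquad \kappa=-2\sum_ia_i^4-\frac{2n}{15}=-\frac{2K}5+O(\log K).$$

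Outside $[-1,1]$, the characteristic function of $S_\Theta-S_\Theta'$ has modulus at most $(\sin1)^{2n}\le K^{-2}$. Lemma 4 yields

$$g(S_\Theta)=\frac1{\sqrt\pi}\Big(\sqrt v-\frac\kappa{48v^{3/2}}\Big)+O(K^{-3/2}).\tag{12}$$

Since $\mathbb E\sqrt v=\sigma+O(K^{-3/2})$, we obtain

$$\underline m(Y^*)\ge\mu_K-O(K^{-3/2}\log K).\tag{13}$$

*Step 3: conclusion.* Equations (3), (11) and (13) give the expansion of $\rho_K^2$. A center $Y$ satisfies $\underline m(Y)\ge\underline m(Y^*)$, so (11) and (13) also give $\operatorname{Var}|Y|^2=O(\log K)$.

Finally, $\Delta(\Pi)=0$ as in Step 2. By (5) and (8), $\underline m(\Pi)=g(V_1+\dots+V_K)$. Formula (12) holds for this sum with $v=K/3$ and $\kappa=-2K/15$, so

$$\underline m(\Pi)=\frac\sigma{\sqrt\pi}\Big(1+\frac1{40K}\Big)+O(K^{-3/2}).$$

Subtracting and using (3) gives the second expansion. □

## 4. Applications

### 4.1. Convex Costs with Unknown Dependence

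A single distribution bounds the worst case over all copulas, simultaneously for all convex costs.

**Corollary 1.** *Let $K\le3$, let $X$ have uniform marginals on $[-1,1]$, and let $Y\sim\mathcal S_K$. For every convex $\Psi:\mathbb R^K\to\mathbb R$ and every unit vector $a$,*

$$\mathbb E\Psi(a_1X_1,\dots,a_KX_K)\le\mathbb E\Psi(Y).$$

*Equality holds when $X$ is comonotonic and $\Psi$ is a convex function of $\langle a,\cdot\rangle$.*

*Proof of Corollary 1.* Put $\tilde X=(a_kX_k)_k$. Let $\eta$ be a measurable subgradient of $\Psi$ at $\tilde X$; it is bounded. Couple $Y$ optimally with $\eta$. Since $\mathbb E[\pm\eta_kX_k]\le g(\eta_k)$, convexity and Lemma 1 give

$$\mathbb E\Psi(Y)-\mathbb E\Psi(\tilde X)\ge\mathbb E\langle\eta,Y-\tilde X\rangle\ge\Big(\sum_kg(\eta_k)^2\Big)^{1/2}-\sum_k|a_k|\,g(\eta_k)\ge0.$$

In the stated equality case, $\langle a,\tilde X\rangle$ and $\langle a,Y\rangle$ both have the law of $V$. □

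### 4.2. Distances between Normal Scores

Suppose that the ground metric is the Euclidean distance between the vectors $(\Phi^{-1}(u_k))_k$, where $\Phi$ is the standard normal distribution function. Copulas then correspond to laws with standard normal marginals. Schrott (2026, Theorem 1.2) shows that the largest squared distance from such a law to $N(0,I_K)$ is $2K-2\sqrt K$.

Let $Y$ be any vector with standard normal marginals. As in Proposition 1, some sign vector satisfies $\mathbb E\langle\varepsilon,Y\rangle^2\le K$. For a standard normal $Z$, we then have $m(\varepsilon Z,Y)\le\sqrt K$. The squared distance from $Y$ to $\varepsilon Z$ is therefore at least $2K-2\sqrt K$.

Thus, for this metric, independence is a center in every dimension. Whether the usual nominal model is minimax depends on the scale on which ranks are compared.

## 5. Concluding Remarks

For the quadratic Wasserstein distance on $[0,1]^K$, independence is never a minimax nominal copula when $K\ge2$. The spherical copula is one in dimensions two and three, and in high dimensions every minimax choice is concentrated near a sphere. The loss from using independence is small: about 2.4% of the squared radius for $K=2$, and of order $K^{-1/2}$ in absolute terms for large $K$.

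We have not determined $\rho_K$ exactly for $K\ge4$, and we do not claim that the center is unique for a single fixed metric. Other orders $p$, and the $\ell_1$ ground metric used in the experiments of Gao and Kleywegt (2017), are not covered.

## Appendix. Technical Proofs

*Proof of (10) in case (a).* Write $F=F_R$, and let $F^{-1}$ be its inverse on the support of $R$, endpoints included. Put $\beta(x)=\mathbb E\alpha(x+R)$.

Translates of a log-concave density have monotone likelihood ratios. The Neyman–Pearson lemma and the symmetry of $R$ therefore give

$$\beta(x\pm h)\le F\big(F^{-1}(\beta(x))+h\big),\qquad h\ge0.$$

Hence $\ell=F^{-1}\circ\beta$ is 1-Lipschitz.

Replace $\ell$ by its nondecreasing rearrangement on $[-1,1]$, and $\beta$ by $F\circ\ell$. This does not change the law of $\beta(\xi)$. The rearrangement is still 1-Lipschitz, because the set $\{u<\ell<u'\}$ has length at least $u'-u$ whenever $u<u'$ lie in the range of $\ell$.

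Put $q(x)=\mathbb P(S>s_p\mid\xi=x)=F(x-s_p)$. The function $x-s_p-\ell(x)$ is nondecreasing. So there is $x_0\in[-1,1]$ such that $q-\beta$ is nonpositive to its left and nonnegative to its right. Moreover, $\mathbb Eq(\xi)=\mathbb E\beta(\xi)=p$. Since $G_R$ is concave with derivative $-F^{-1}$,

$$\mathbb E\big[G_R(\beta(\xi))-G_R(q(\xi))\big]\ge\mathbb E\big[\ell(\xi)(q-\beta)(\xi)\big]=\mathbb E\big[(\ell(\xi)-\ell(x_0))(q-\beta)(\xi)\big]\ge0.$$

Together with (9), this proves (10). □

*Proof of (10) in case (b).* Write $\xi=a\varepsilon$. Then $\mathbb E[\alpha(S)\mid\xi]=p+\varepsilon z$, where $z=\mathbb E[\varepsilon\alpha(S)]$. Let $d=\mathbb E[\varepsilon;S>s_p]\ge0$ be the value of $z$ for the upper tail event. The function

$$\gamma(s)=\mathbb E[\varepsilon\mid S=s]=\frac{f(s-a)-f(s+a)}{f(s-a)+f(s+a)}$$

takes values in $[-1,1]$ and is nondecreasing on $[-(L-1),L-1]$. Extend this restriction by constants to a nondecreasing function $\tilde\gamma$ on $\mathbb R$. With $\omega=\mathbb P(|R|>L-2)$, we have $\mathbb E|\gamma(S)-\tilde\gamma(S)|\le2\omega$. Therefore

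$$z\le\mathbb E[\tilde\gamma(S)\alpha(S)]+2\omega\le\mathbb E[\tilde\gamma(S);S>s_p]+2\omega\le d+4\omega.$$

Applying this to $s\mapsto\alpha(-s)$ as well gives $|z|\le d+4\omega$.

The function $z\mapsto\frac12(G_R(p+z)+G_R(p-z))$ is even, concave and $b$-Lipschitz on its domain. Its value at $z$ is thus at least its value at $d$ minus $4b\omega$. Its value at $d$ is given by (9). □

*Proof of Lemma 3.* We use the sign-change method of Karlin and Novikoff (1963). Put $\zeta=\sqrt2\,V$ and $\eta=V_1+V_2$. Let $R$ be independent of both, with a bounded support and a symmetric log-concave density $f$. The function $h(z)=\mathbb E|\sqrt z+R|$ has derivative

$$h'(z)=z^{-1/2}\int_0^{\sqrt z}f(x)\,dx.$$

It is therefore concave, and strictly concave if $f(x)<f(0)$ for all $x>0$.

The density of $|\eta|$ minus that of $|\zeta|$ has signs $+,-,+$ on the three intervals cut from $[0,2]$ by $2-\sqrt2$ and $\sqrt2$. Let $\lambda$ be the affine function that agrees with $h$ at the squares of these two points. Then $(h-\lambda)(x^2)$ has signs $-,+,-$ on the same intervals. Since $\mathbb E\zeta^2=\mathbb E\eta^2$,

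$$\mathbb E|\zeta+R|=\mathbb Eh(\zeta^2)\ge\mathbb Eh(\eta^2)=\mathbb E|\eta+R|,$$

with strict inequality when $h$ is strictly concave.

Put $Q=V_3+\dots+V_K$. Applying this comparison twice gives

$$\mathbb E|\zeta+\zeta'+Q+Q'|\ge\mathbb E|\zeta+\eta'+Q+Q'|>\mathbb E|\eta+\eta'+Q+Q'|.$$

In the second application, $R=\eta'+Q+Q'$ has the nonnegative integrable characteristic function $(\sin t/t)^{2K-2}$. Fourier inversion gives $f(x)<f(0)$ for $x\ne0$, which justifies the strict inequality. By symmetry, the two outer terms are twice the two sides of the claim. □

*Proof of Lemma 4.* Let $\chi$ be the characteristic function of $T$. Then

$$\mathbb E|T|=\frac2\pi\int_0^\infty\frac{1-\chi(t)}{t^2}\,dt.$$

On $[0,1]$, an elementary variable of variance $v$ has a characteristic function lying between $\cos1$ and $e^{-vt^2/2}$. Consequently $\log\chi(t)+\tau^2t^2/2$ is nonpositive and equals $\kappa t^4/24+O(Kt^6)$, where $\kappa=O(K)$. Using $|e^z-1-z|\le z^2/2$ for $z\le0$, we get

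$$\chi(t)=e^{-\tau^2t^2/2}\Big(1+\frac{\kappa t^4}{24}+O(Kt^6+K^2t^8)\Big),\qquad 0\le t\le1.$$

The error term contributes $O(K\tau^{-5}+K^2\tau^{-7})=O(K^{-3/2})$ to the integral. Replacing $\chi$ on $[1,\infty)$ by the two main terms costs $O(K^{-2})$. The claim now follows from

$$\int_0^\infty\frac{1-e^{-\tau^2t^2/2}}{t^2}\,dt=\sqrt{\frac\pi2}\,\tau,\qquad\int_0^\infty t^2e^{-\tau^2t^2/2}\,dt=\sqrt{\frac\pi2}\,\tau^{-3}.\qquad\square$$

*Proof of Lemma 5.* Let $n\ge B\log K$ be the number of uniform summands, so that $n/3\le v\le K$. Every elementary variable $\xi$ satisfies $\mathbb Ee^{t\xi}\le e^{t^2\operatorname{Var}\xi/2}$. Hence

$$\mathbb P(|R|>v/8-2)\le2\exp\Big(-\frac{(v/8-2)^2}{2v}\Big)\le K^{-4}$$

for large $B$ and $K$.

Let $f$ be the density of $R$. For $|\theta|\le1$, consider the tilted density $f_\theta(s)=e^{\theta s}f(s)/\mathbb Ee^{\theta R}$, with mean $s_\theta$ and variance $v_\theta$. Under the tilt the summands remain independent, and the law of each is multiplied by a factor in $[e^{-2},e^2]$. Thus $e^{-2}v\le v_\theta\le e^2v$. Since $s_0=0$ and $ds_\theta/d\theta=v_\theta$, the means $s_\theta$ cover $[-v/8,v/8]$.

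Let $\chi_\theta$ be the characteristic function of the centered tilted sum. Applying the inequality $\cos x\le1-x^2/3$, valid for $|x|\le2$, to each symmetrized summand gives

$$|\chi_\theta(u)|\le e^{-v_\theta u^2/3},\qquad |u|\le1.$$

A tilted uniform variable has characteristic function $\theta\sinh(\theta+iu)/((\theta+iu)\sinh\theta)$. For $|\theta|\le1\le|u|$, its modulus is at most $\min(\lambda,2/|u|)$ for an absolute constant $\lambda<1$. For large $B$, it follows that

$$v_\theta^{3/2}\int_{|u|\ge1}u^2|\chi_\theta(u)|\,du=O(K^{3/2}\lambda^n)\longrightarrow0.$$

The summands are bounded and $v_\theta\to\infty$. So, along any sequence of admissible sums and tilts with $K\to\infty$, the central limit theorem gives $\chi_\theta(u/\sqrt{v_\theta})\to e^{-u^2/2}$. Fourier inversion and dominated convergence, with the two bounds above, yield

$$v_\theta^{(j+1)/2}f_\theta^{(j)}(s_\theta)\longrightarrow\varphi^{(j)}(0),\qquad j=0,1,2,$$

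where $\varphi$ is the standard normal density. The convergence is uniform because the sequence was arbitrary. For large $K$, therefore, $f(s_\theta)>0$ and

$$(\log f)''(s_\theta)=(\log f_\theta)''(s_\theta)=-\frac{1+o(1)}{v_\theta}<0.\qquad\square$$
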